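# THE TAIL OF THE RATE CONSTANT OF THE AUGMENTED LAGRANGE METHOD FOR RANDOMLY PERTURBED NONLINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under the Jacobian uniqueness conditions, the Hessian of the value function determines both the local rate of the augmented Lagrangian method and the penalty parameter that the method needs. We study the size of this Hessian at the worst regular local minimizer in a fixed cube, when the linear term of the objective and the right-hand sides are perturbed uniformly at random in $[-1,1]$. Consider problems with $n$ variables, $q\le n$ equality constraints, a $C^2$ objective and $C^k$ constraints, $k\ge2$, whose derivatives up to these orders are bounded by one. Put $s=n-\max\{q,1\}+1$. If $k>s$, the largest probability, over these problems, that the norm of the Hessian exceeds $t$ has the exact order $t^{-(k-s)/(2k-1)}$. The penalty threshold and the inverse of the Karush-Kuhn-Tucker matrix obey the same law. For polynomial constraints of degree at most $d$, $d\ge2$, with first derivatives bounded by one on the cube, the exact order is $t^{-1/2}$. If $k=s$, the largest probability tends to zero, but no faster than $(\log t)^{-s}$. If $k<s$, there is a problem for which, with positive probability, no penalty parameter works at all regular local minimizers. The constants depend on the dimensions and on $k$ or $d$.

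*Mathematics subject classification:* 90C30, 90C31.

*Key words:* Nonlinear programming, Jacobian uniqueness conditions, Augmented Lagrangian method, Value function, Random perturbation, Sard's theorem.

## 1. Introduction

We are concerned with the family of nonlinear programs

$$
\begin{aligned}
\min\ & f(x)-v^\top x\\
\text{s.t. }& h(x)+u_h=0,\\
& g(x)+u_g\le 0,
\end{aligned}\tag{1.1}
$$

with parameters $v\in\mathbb R^n$ and $u=(u_h,u_g)\in\mathbb R^q\times\mathbb R^p$. The functions $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^q$ and $g:\mathbb R^n\to\mathbb R^p$ are at least of class $C^2$, and we assume $q\le n$ and $p+q\ge1$. For $c>0$, the augmented Lagrangian of (1.1) is

$$
L_c(x,\mu,\lambda)=f(x)-v^\top x+\frac1{2c}\Big(\|\mu+c(h(x)+u_h)\|^2+\|\Pi_{\mathbb R^p_+}(\lambda+c(g(x)+u_g))\|^2-\|(\mu,\lambda)\|^2\Big).
$$

One iteration of the augmented Lagrangian method (ALM) of Hestenes [9], Powell [10] and Rockafellar [11] consists of two steps.

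**Step 1.** Given $(\mu,\lambda)$, find a local minimizer $x^+$ of $L_c(\cdot,\mu,\lambda)$.

**Step 2.** Set $\mu^+=\mu+c(h(x^+)+u_h)$ and $\lambda^+=\Pi_{\mathbb R^p_+}(\lambda+c(g(x^+)+u_g))$.

For equality constraints, Bertsekas [2, Proposition 2.7] expressed the local rate of ALM through the Hessian $S$ of the value function. Zhang, Zhang and Wu [17] treated equality and inequality constraints under the Jacobian uniqueness conditions. They bound the ratio constant first by a multiple of $\|K^{-1}\|/c$, where $K$ is the Karush-Kuhn-Tucker (KKT) matrix, and then asymptotically by

$$
\max_i\left|\frac{\lambda_i(S)}{c+\lambda_i(S)}\right|,\tag{1.2}
$$

for large $c$, in particular $c>2\|S\|$. Local linear convergence is also known under second-order sufficiency alone, see [7, 8]. These results concern one given solution and do not say how large the constants tend to be.

Spingarn and Rockafellar [13] proved that, for sufficiently smooth constraints and almost all $(v,u)$, every local minimizer of (1.1) satisfies the Jacobian uniqueness conditions. Drusvyatskiy, Ioffe and Lewis [4] obtained semi-algebraic versions of this result. Bolte, Hochart and Pauwels [3] bounded the number of singular diagonal perturbations of polynomial constraints. For linear programming, the distribution of a condition number under random perturbation was studied in [5].

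Thus (1.2) is almost always applicable, and the following question arises. *If $c$ is chosen before $(v,u)$ is drawn, how likely is it that ALM has a good local rate at every local minimizer?* All local minimizers matter here, since a local method may approach any of them.

In this paper we answer the question for minimizers in a fixed cube and uniformly distributed $(v,u)$. Let

$$
s=n-\max\{q,1\}+1,\qquad \theta=\frac{k-s}{2k-1}.\tag{1.3}
$$

The number $s$ is the smoothness that Sard's theorem requires of the constraints. For $C^k$ constraints with $k>s$, and under the derivative bounds of Definition 2.2, we prove that the worst-case probability of failure has the exact order $c^{-\theta}$. For polynomial constraints of degree at most $d$, $d\ge2$, normalized in a similar way, the exponent is $1/2$. At $k=s$ the decay is at best logarithmic, and for $k<s$ there need be no decay. For the $C^2$ data of [17], a power law therefore holds only when $n=\max\{q,1\}$, and its exponent is then $1/3$.

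The closest earlier work in method is Yomdin's quantitative Sard theorem [15, 16]. From it we take the idea of subdividing the domain, passing to Taylor polynomials and applying Bézout's theorem. His theorem controls the probability that the constraint gradients are nearly dependent. This does not control $S$, which can also be large because the reduced Hessian of the Lagrangian is nearly singular. We handle both causes by integrating the minors of $K$ over the primal-dual space. Our examples refine the Cantor-type constructions that go back to Whitney [14].

The rest of the paper has three sections. Section 2 relates ALM to the matrices $K$ and $S$ and defines the random quantities. Section 3 proves the upper estimates. Section 4 constructs problems showing that the exponents cannot be improved.

## 2. Properties of the Perturbed Problems

For $I\subset\{1,\dots,p\}$, write $m=q+|I|$, $G=(h,g_I)$, $u_G=(u_h,(u_g)_I)$ and $y=(\mu,\lambda_I)\in\mathbb R^m$. Define

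$$
\Lambda(x,y)=\nabla f(x)+\mathcal JG(x)^\top y,\qquad
\Phi(x,y)=\begin{pmatrix}\Lambda(x,y)\\-G(x)\end{pmatrix},\qquad
K=\mathcal J\Phi=\begin{bmatrix}H&A^\top\\-A&0\end{bmatrix},
$$

where $H=\mathcal J_x\Lambda$ and $A=\mathcal JG$. A KKT point of (1.1) with active set $I$ solves $\Phi(x,y)=(v,u_G)$.

**Definition 2.1.** *A KKT point $(\bar x,\bar\mu,\bar\lambda)$ of (1.1) with active set $I$ satisfies the Jacobian uniqueness conditions if*

*(i) $A$ has full row rank;*

*(ii) $\bar\lambda_i>0$ for all $i\in I$;*

*(iii) $H$ is positive definite on $\ker A$.*

*In this case $\bar x$ is called a regular minimizer.*

At a regular minimizer $K$ is nonsingular, so the solution and its multiplier are locally $C^1$ functions of $(v,u)$. The gradient of the local value function with respect to $u$ is the multiplier [17, Lemmas 2.1 and 4.1]. Its Hessian with respect to $u_G$ is therefore

$$
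S=\frac{\partial y}{\partial u_G}=\text{the lower right } m\times m\text{ block of }K^{-1}.
$$

Inactive constraints only add zero rows and columns, which we omit. If $m=0$, we put $S=0$.

The next lemma is essentially known [2, 17]. We prove it because we need explicit conditions on $c$.

**Lemma 2.1.** *Let $\bar x$ be a regular minimizer with multiplier $(\bar\mu,\bar\lambda)$, and let $c>0$.*

*(a) Suppose $c\ge4\|K^{-1}\|$. Then there is a neighborhood of $\bar x$ in which $L_c(\cdot,\mu,\lambda)$ has a unique minimizer $x^+$ for all $(\mu,\lambda)$ near $(\bar\mu,\bar\lambda)$, and*

$$
\|(x^+,\mu^+,\lambda^+)-(\bar x,\bar\mu,\bar\lambda)\|\le\frac{2\|K^{-1}\|}{c}\,\|(\mu,\lambda)-(\bar\mu,\bar\lambda)\|.\tag{2.1}
$$

*The Jacobian of $y\mapsto y^+$ at $\bar y$ is $(cI_m+S)^{-1}S$.*

*(b) Suppose $S$ has an eigenvalue less than $-c$. Then there is a neighborhood of $\bar x$ in which $L_c(\cdot,\mu,\lambda)$ has no local minimizer for any $(\mu,\lambda)$ near $(\bar\mu,\bar\lambda)$.*

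*Proof.* Near $(\bar x,\bar\mu,\bar\lambda)$, the $i$-th component of $\lambda+c(g(x)+u_g)$ is positive for $i\in I$ and negative otherwise. Hence $L_c$ is $C^2$ there, and its Hessian in $x$ at this point is $H+cA^\top A$.

Given $\xi\in\mathbb R^n$, put $z=-A\xi$ and $(\xi_1,Sz)=K^{-1}(0,z)$. Then $\xi_0=\xi-\xi_1$ lies in $\ker A$, and $H\xi_1=-A^\top Sz$. Therefore

$$
\xi^\top(H+cA^\top A)\xi=z^\top(cI_m+S)z+\xi_0^\top H\xi_0 .
$$

In case (b), this is negative for a suitable $z$ and $\xi_0=0$. The Hessian of $L_c$ then has a negative eigenvalue throughout a neighborhood, which proves (b).

In case (a), we have $\|S\|<c$, so the Hessian is positive definite throughout a neighborhood. The implicit function theorem gives the minimizer $x^+$ as a $C^1$ function of $y$. The inactive components of $\lambda^+$ vanish, and

$$
\Phi(x^+,y^+)=\big(v,\ u_G+(y-y^+)/c\big).
$$

Differentiation at $\bar y$ gives $(dx^+,dy^+)=c^{-1}K^{-1}(0,dy-dy^+)$. This yields the stated Jacobian, together with

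$$
\|(dx^+,dy^+)\|\le\frac{\|K^{-1}\|}{c-\|K^{-1}\|}\|dy\|\le\frac{4\|K^{-1}\|}{3c}\|dy\|.
$$

Inequality (2.1) follows. □

We now specify the model. Let $X=(-1,1)^n$, and let $(v,u)$ be uniformly distributed on $[-1,1]^{n+q+p}$.

**Definition 2.2.** *In both classes below, $f\in C^2(\mathbb R^n)$ and its partial derivatives of orders 1 and 2 are bounded in absolute value by one.*

*(i) For an integer $k\ge2$, the class $\mathcal F_k$ consists of the problems with $h,g\in C^k(\mathbb R^n)$ whose partial derivatives of orders $1,\dots,k$ are bounded by one.*

*(ii) For an integer $d\ge2$, the class $\mathcal P_d$ consists of the problems in which $h$ and $g$ are polynomial of degree at most $d$, with first partial derivatives bounded by one on $X$.*

Taking suprema over all regular minimizers of (1.1) in $X$, with $\sup\emptyset=0$, define

$$
c^*=\sup\max\{0,-\lambda_{\min}(S)\},\qquad \kappa=\sup\|S\|,\qquad \beta=\sup\|K^{-1}\|.
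$$

These are random variables, since regular minimizers persist under small changes of $(v,u)$ and the three suprema are therefore lower semicontinuous. Clearly

$$
c^*\le\kappa\le\beta.\tag{2.2}
$$

By Lemma 2.1, every $c\ge4\beta$ works at all regular minimizers in $X$, while for $c<c^*$ Step 1 breaks down near one of them. We shall bound the tail of $\beta$ from above and the tail of $c^*$ from below.

Throughout, $C$ denotes a positive constant depending only on $n,p,q$ and on $k$ or $d$. The notation $\asymp$ means that the ratio of the two sides lies between $C^{-1}$ and $C$.

For $k\ge s$, the restriction to regular minimizers loses nothing. This is the result of [13], and we recall the argument.

**Lemma 2.2.** *For a problem in $\mathcal F_k$ with $k\ge s$, or in $\mathcal P_d$, almost surely every local minimizer is regular.*

*Proof.* Sard's theorem [12] states that the critical values of a $C^l$ map from $\mathbb R^n$ to $\mathbb R^m$ form a null set when $l\ge\max\{1,n-m+1\}$. It applies to each $G$ with $m\ge1$. So almost surely the active gradients are independent at all feasible points, and every local minimizer is a KKT point.

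The theorem also applies to each $\Phi$, so $K$ is almost surely nonsingular at all KKT points. The image under $\Phi$ of a hyperplane $\{y_i=0\}$ is null, which gives (ii) of Definition 2.1. Finally, $H$ is positive semidefinite on $\ker A$ by the second-order necessary condition, and it is nondegenerate there because $K$ is nonsingular. □

## 3. Upper Estimates for the Rate Constant

The following lemma is the basic tool. Its constant does not depend on the coefficients of the polynomial part.

**Lemma 3.1.** *Let $\Psi=P+E:[-1,1]^N\to\mathbb R^N$. Suppose that $P$ is polynomial of degree at most $D$, where $D\ge1$, and that $E$ is $C^1$ with all components and first partial derivatives bounded by $B$. Then every minor $\Delta$ of $\mathcal J\Psi$ satisfies*

$$
\int_{\{\|\Psi\|_\infty\le B\}}|\Delta|\le C(N,D,B).
$$

*Proof.* A minor of $\mathcal JP+\mathcal JE$ is a signed sum of products of a minor of $\mathcal JP$ and a minor of $\mathcal JE$, where empty minors equal one. The minors of $\mathcal JE$ are bounded, and $\|P\|_\infty\le2B$ on the domain of integration. It therefore suffices to bound the integral of an $l\times l$ minor of $\mathcal JP$, in absolute value, over $\{\|P\|_\infty\le2B\}$.

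Fix the $N-l$ variables that do not index the columns of this minor. The minor is then the Jacobian determinant of a polynomial map from $\mathbb R^l$ to $\mathbb R^l$. By Bézout's theorem, each value has at most $D^l$ preimages at which this determinant is nonzero. The area formula [6, Theorem 3.2.5] bounds the integral over the $l$ free variables by $D^l(4B)^l$. Integration over the other variables finishes the proof. □

Put $\alpha=1/(k-1)$ for the class $\mathcal F_k$ and $\alpha=0$ for the class $\mathcal P_d$. For a fixed $I$, let $\mathcal Z$ be the random set of all $(x,y)\in X\times\mathbb R^m$ such that $\Phi(x,y)=(v,u_G)$ and $K(x,y)$ is nonsingular. The next result controls separately the solutions with moderate multipliers and those with large ones.

**Proposition 3.1.** *Let the problem belong to $\mathcal F_k$ or $\mathcal P_d$, and let $1\le m\le n$. Then, for all $R\ge1$,*

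$$
\mathbb E\sum_{(x,y)\in\mathcal Z,\ \|y\|_\infty\le R}\|K(x,y)^{-1}\|\le CR^{1+s\alpha},\tag{3.1}
$$

$$
\mathbb E\,\#\{(x,y)\in\mathcal Z:\ R/2<\|y\|_\infty\le R\}\le CR^{-1+(s-1)\alpha}.\tag{3.2}
$$

*Proof.* Define

$$
\Omega_R=\{(x,y):\ x\in X,\ \|y\|_\infty\le R,\ \|\Lambda(x,y)\|_\infty\le1\}.
$$

The density of $(v,u_G)$ is at most one, and $\|v\|_\infty\le1$. Hence the area formula gives, for every nonnegative Borel function $\phi$,

$$
\mathbb E\sum_{(x,y)\in\mathcal Z,\ \|y\|_\infty\le R}\phi(x,y)\le\int_{\Omega_R}\phi\,|\det K|\,dx\,dy.\tag{3.3}
$$

Let $M_{ij}$ be the minor of $K$ obtained by deleting row $i$ and column $j$. Put $r=1/\lceil R^\alpha\rceil$, and let $\sigma_j=r$ for $j\le n$ and $\sigma_j=R$ for $j>n$. We claim that

$$
\int_{\Omega_R}|M_{ij}|\,dx\,dy\le C\sigma_j\,r^{-s}.\tag{3.4}
$$

Divide $[-1,1]^n$ into $r^{-n}$ cubes of the form $x_0+r[-1,1]^n$. On one of them, substitute $x=x_0+r\xi$ and $y=R\eta$, and set

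$$
\Psi(\xi,\eta)=\Big(\Lambda(x,y),\ \frac{G(x_0)-G(x)}r\Big),\qquad(\xi,\eta)\in[-1,1]^{n+m}.
$$

For $\mathcal F_k$, let $\widetilde G$ be the Taylor polynomial of $G$ of degree $k-1$ at $x_0$. For $\mathcal P_d$, let $\widetilde G=G$. Then $\Psi=P+E$, where

$$
P=\big(R\,\mathcal J\widetilde G(x)^\top\eta,\ 0\big),\qquad
E=\Big(\nabla f(x)+R\,\mathcal J(G-\widetilde G)(x)^\top\eta,\ \frac{G(x_0)-G(x)}r\Big).
$$

The map $P$ is polynomial in $(\xi,\eta)$, of degree at most $k-1$ or $d$, respectively. For $\mathcal F_k$, the first and second derivatives of $G-\widetilde G$ on the cube are bounded by $Cr^{k-1}$ and $Cr^{k-2}$, and we have $Rr^{k-1}\le1$. Each differentiation in $\xi$ produces a factor $r$. So in both classes $E$ and its first derivatives in $(\xi,\eta)$ are bounded by a constant $B$. We may take $B\ge n$, so that $\|\Psi\|_\infty\le B$ wherever $\|\Lambda\|_\infty\le1$.

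Let $\Delta_{ij}$ be the minor of $\mathcal J\Psi$ corresponding to $M_{ij}$. It contains $m'$ of the last $m$ rows, where $m'$ is $m-1$ or $m$. Accounting for the scaling of rows and columns, we obtain

$$
|M_{ij}|\,dx\,dy=r^{m'}\sigma_j|\Delta_{ij}|\,d\xi\,d\eta .
$$

By Lemma 3.1, each cube contributes at most $Cr^{m-1}\sigma_j$ to the integral in (3.4). There are $r^{-n}$ cubes, and $n-m+1\le s$ because $m\ge\max\{q,1\}$. This proves (3.4).

By Cramer's rule, $\|K^{-1}\|\,|\det K|\le\sum_{i,j}|M_{ij}|$. Since $\sigma_j\le R$ and $r^{-1}\le2R^\alpha$, estimate (3.1) follows from (3.3) and (3.4).

To prove (3.2), consider a point of $\Omega_R$ with $|y_i|>R/2$ for some $i$. Add to row $n+i$ of $K$ the rows $n+l$, $l\ne i$, multiplied by $y_l/y_i$. The determinant is unchanged, and the new row is $(-y^\top A/y_i,\,0)$. Since

$$
\|A^\top y\|_\infty=\|\Lambda-\nabla f\|_\infty\le2,\tag{3.5}
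$$

expansion along this row gives

$$
|\det K|\le\frac4R\sum_{j=1}^n|M_{n+i,j}|.
$$

Only columns with $\sigma_j=r$ occur in this sum. By (3.3) and (3.4), the left side of (3.2) is at most $CR^{-1}r^{1-s}$, which proves (3.2). □

**Theorem 3.1.** *Let $s$ and $\theta$ be given by (1.3), and let $t\ge1$.*

*(a) If $k>s$, every problem in $\mathcal F_k$ satisfies $\mathbb P(\beta>t)\le Ct^{-\theta}$.*

*(b) Every problem in $\mathcal P_d$ satisfies $\mathbb P(\beta>t)\le Ct^{-1/2}$.*

*(c) If $k=s$, then $\sup_{\mathcal F_k}\mathbb P(\beta>t)\to0$ as $t\to\infty$.*

*Proof.* There are $2^p$ active sets, and a regular minimizer has $m\le n$. So it suffices to bound, for each $I$ with $m\le n$, the probability $\pi_I(t)$ that $\mathcal Z$ contains a point with $\|K^{-1}\|>t$.

If $m=0$, then $K=\nabla^2f$ has bounded minors. The area formula gives $\mathbb E\sum_{\mathcal Z}\|K^{-1}\|\le C$, and hence $\pi_I(t)\le C/t$.

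Let $m\ge1$, and let $\tau_I(R)$ be the probability that $\mathcal Z$ contains a point with $\|y\|_\infty>R$. Markov's inequality and (3.1) give

$$
\pi_I(t)\le CR^{1+s\alpha}t^{-1}+\tau_I(R).\tag{3.6}
$$

In cases (a) and (b) we have $(s-1)\alpha<1$. Summing (3.2) over the radii $2R,4R,8R,\dots$, we obtain $\tau_I(R)\le CR^{-1+(s-1)\alpha}$. With $R=t^{1/(2+\alpha)}$, inequality (3.6) becomes

$$
\pi_I(t)\le Ct^{-\frac{1-(s-1)\alpha}{2+\alpha}}.
$$

The fraction in the exponent equals $\theta$ for $\alpha=1/(k-1)$, and $1/2$ for $\alpha=0$. This proves (a) and (b).

For (c), it is enough by (3.6) to prove that $\tau_I(R)\to0$ uniformly on $\mathcal F_k$. By (3.5), $\tau_I(R)$ is at most the Lebesgue measure of

$$
\Sigma_R(G)=G\big(\{x\in\overline X:\ \sigma_{\min}(\mathcal JG(x))\le2\sqrt n/R\}\big),
$$

where $\sigma_{\min}$ is the $m$-th singular value. Suppose that this measure stays above a positive number along sequences $G_j$ and $R_j\to\infty$. We may subtract constants so that $G_j(0)=0$. By the Arzelà–Ascoli theorem, a subsequence converges in $C^{k-1}$ on compact sets to a map $G\in C^{k-1,1}$.

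Bates [1] proved that, for $m<n$, the critical values of a $C^{n-m,1}$ map from $\mathbb R^n$ to $\mathbb R^m$ form a null set. For $m=n$, Sard's theorem gives the same conclusion for $C^1$ maps. Since $k-1\ge\max\{1,n-m\}$, the critical values of $G$ taken on $\overline X$ form a compact null set. By $C^1$ convergence, each open set containing it also contains $\Sigma_{R_j}(G_j)$ for all large $j$ in the subsequence. This is a contradiction. □

Combining Theorem 3.1 with Lemmas 2.1 and 2.2 gives the following guarantee for ALM.

**Corollary 3.1.** *Let the problem belong to $\mathcal F_k$ with $k>s$, and let $t\ge1$. With probability at least $1-Ct^{-\theta}$, the following holds at every local minimizer in $X$ and for every $c\ge4t$: ALM is locally well defined, and its multipliers converge $Q$-linearly with ratio at most $2t/c$. For $\mathcal P_d$, the same is true with $1/2$ in place of $\theta$.*

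The neighborhoods of convergence depend on the minimizer and on $c$, and we do not estimate their size.

**Remark 3.1.** The normalizations affect only the constant. Suppose that $f$ is $C^2$ and $h,g$ are $C^k$ near $\overline X$, with $k>s$, and that $(v,u)$ has any bounded density with compact support. Cut off the data outside a neighborhood of $\overline X$, and divide $f,h,g,v,u$ by one large number. The problem then belongs to $\mathcal F_k$, its KKT points in $X$ are unchanged, and $K$ is divided by that number. The law of the new parameters is dominated by a multiple of the uniform law. So the bound in Theorem 3.1(a) holds with a constant depending on the data and the density.

## 4. Sharpness of the Estimates

All our examples are built from one function $w:\mathbb R^s\to\mathbb R$. Write $x=(x',x'')\in\mathbb R^s\times\mathbb R^{n-s}$, and let $\mathcal Q(w)$ be problem (1.1) with $f=0$ and

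$$
\begin{aligned}
&h(x)=(w(x'),x''),\quad g\equiv(-2,\dots,-2), &&\text{if } q\ge1,\\
&g(x)=(w(x),-2,\dots,-2), &&\text{if } q=0.
\end{aligned}
$$

In both cases the first component $u_1$ of $u$ perturbs $w$, and the constant constraints are inactive.

We say that $w$ has a *cell* of radius $r$, amplitude $a>0$ and level $\omega$ if, on some cube $x_0+r[-1,1]^s\subset[-1,1]^s$,

$$
w(x_0+r\zeta)=\omega+a\big(\|\widetilde\zeta\|^2-\zeta_1^2\big),\qquad \zeta=(\zeta_1,\widetilde\zeta)\in[-1,1]^s .
$$

**Lemma 4.1.** *Suppose that $w\in C^2$ has $N$ cells of radius $r$ and amplitude $a$, with levels $0,a,\dots,(N-1)a$, where $Na\le1$. Then the problem $\mathcal Q(w)$ satisfies*

$$
\mathbb P\Big(c^*>\frac r{4a^2}\Big)\ge C^{-1}Na .
$$

*Proof.* Let $b=(b_1,\widetilde b)$ consist of the first $s$ components of $-v$. The event

$$
b_1\ge\tfrac12,\qquad\|\widetilde b\|\le\tfrac14
$$

has a positive probability depending only on $s$. Independently, with probability $Na/4$, one of the levels $\omega$ satisfies

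$$
\tau:=(\omega+u_1)/a\in(0,\tfrac12).
$$

Assume that both events occur, and work in the corresponding cell. The linear constraints, if any, fix $x''$, which almost surely lies in the open cube. The remaining problem is to minimize $r\,b^\top\zeta$ subject to

$$
a\big(\tau+\|\widetilde\zeta\|^2-\zeta_1^2\big)=0\qquad(\text{or }\le0\text{ if }q=0).
$$

Put $\gamma=(b_1^2-\|\widetilde b\|^2)^{1/2}$, so that $\gamma\ge\sqrt3\,b_1/2\ge\sqrt3/4$. The KKT system has the solution

$$
\zeta=\frac{\sqrt\tau}\gamma\,(b_1,-\widetilde b),\qquad y_1=\frac{r\gamma}{2a\sqrt\tau}>0 .
$$

We have $\|\zeta\|_\infty\le\sqrt{2/3}$, so this point is interior to the cell. The active gradients are independent because $\zeta_1\neq0$.

A direction $\xi$ tangent to the constraint satisfies $b^\top\xi=0$, and hence $|\xi_1|\le\|\widetilde\xi\|/2$. The Hessian form of the Lagrangian is a positive multiple of $\|\widetilde\xi\|^2-\xi_1^2$, so it is positive on the nonzero tangent directions. The point is thus a regular minimizer. Finally,

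$$
\lambda_{\min}(S)\le S_{11}=\frac{\partial y_1}{\partial u_1}=-\frac{r\gamma}{4a^2\tau^{3/2}}<-\frac r{4a^2},
$$

since $\gamma\tau^{-3/2}>\sqrt6/2>1$. □

A bound on the derivatives of order $k$ allows cells of amplitude of order $r^k$, and the cube has room for about $r^{-s}$ of them. The difficulty is to give all these cells different levels without violating the derivative bounds. We do so by interleaving binary digits.

**Theorem 4.1.** *Let $t\ge2$.*

*(a) If $k>s$, some problem in $\mathcal F_k$ satisfies $\mathbb P(c^*>t)\ge C^{-1}t^{-\theta}$.*

*(b) Some problem in $\mathcal P_d$ satisfies $\mathbb P(c^*>t)\ge C^{-1}t^{-1/2}$.*

*(c) If $k=s$, some problem in $\mathcal F_k$ satisfies $\mathbb P(c^*>t)\ge C^{-1}(\log t)^{-s}$.*

*These problems depend on $t$. In (a) and (c), a single problem serves for all $t\ge2$ if the lower bound is multiplied by $(\log t)^{-2k-2}$.*

*Proof.* For (b), take $w(x')=a(x_2^2+\dots+x_s^2-x_1^2)$ with $a=1/(2\sqrt t)$, and apply Lemma 4.1 with $r=N=1$.

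Now let $k\ge s$, and fix an integer $J\ge1$. For $0\le i<2^J$ with binary expansion $i=\sum_\nu\epsilon_\nu2^\nu$, put

$$
e(i)=\sum_\nu\epsilon_\nu2^{s\nu}.
$$

For $i\ge1$, let $\nu(i)$ be the least $\nu$ with $\epsilon_\nu=1$. Then

$$
0<e(i)-e(i-1)\le2^{s\nu(i)}.\tag{4.1}
$$

Exactly $2^{J-1-\nu}$ indices $i$ have $\nu(i)=\nu$. Consequently

$$
\ell_J:=2^{J+1}+\sum_{i=1}^{2^J-1}2^{s\nu(i)/k}
=2^{J+1}+2^{J-1}\sum_{\nu=0}^{J-1}2^{-\nu(1-s/k)}
\asymp\begin{cases}2^J,&k>s,\\ J2^J,&k=s.\end{cases}\tag{4.2}
$$

Put $r=1/(2\ell_J)$ and $a=\varepsilon r^k$, where $\varepsilon\in(0,1]$ will depend only on $s$ and $k$. Since $r\le2^{-J}$, we have $2^{sJ}a\le\varepsilon$.

Place closed intervals $T_0,\dots,T_{2^J-1}$ of length $2r$ from left to right, leaving a gap of length $\delta_i=r2^{s\nu(i)/k}$ between $T_{i-1}$ and $T_i$. By (4.2), the intervals and gaps exactly fill $[0,1/2]$.

Let $\varphi\in C^\infty(\mathbb R)$ equal $e(i)$ on $T_i$, be constant on each side of $[0,1/2]$, and be a rescaled copy of one fixed smooth step on each gap. By (4.1), on the $i$-th gap and for $1\le j\le k$,

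$$
a|\varphi^{(j)}|\le C\varepsilon r^k2^{s\nu(i)}\delta_i^{-j}=C\varepsilon\,\delta_i^{k-j}\le C\varepsilon .
$$

Also $a|\varphi|\le\varepsilon$.

Next, fix $\psi_0\in C_c^\infty((-3/2,3/2))$ with $\psi_0(\zeta)=\zeta^2$ on $[-1,1]$. Put $\psi(z)=\sum_i\psi_0((z-z_i)/r)$, where $z_i$ is the midpoint of $T_i$. The midpoints are at least $3r$ apart, so the summands have disjoint supports. Hence $a|\psi^{(j)}|\le C\varepsilon$ for $0\le j\le k$.

Finally, fix $\chi\in C_c^\infty((-1,1)^s)$ equal to one on $[0,1/2]^s$, and define

$$
w_J(x')=a\,\chi(x')\Big[\sum_{l=1}^s2^{l-1}\varphi(x_l)-\psi(x_1)+\sum_{l=2}^s\psi(x_l)\Big].
$$

For a small $\varepsilon$ independent of $J$, the function $w_J$ and its partial derivatives up to order $k$ are bounded by one. So $\mathcal Q(w_J)\in\mathcal F_k$.

Each cube $T_{i_1}\times\dots\times T_{i_s}$ is a cell of radius $r$, amplitude $a$ and level

$$
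a\sum_{l=1}^s2^{l-1}e(i_l).
$$

In this sum, digit $\nu$ of $i_l$ occupies the binary position $s\nu+l-1$. The sum therefore takes each of the values $0,1,\dots,2^{sJ}-1$ exactly once. With $t_J=r/(4a^2)\asymp\ell_J^{2k-1}$, Lemma 4.1 and (4.2) give

$$
\mathbb P(c^*>t_J)\ge C^{-1}2^{sJ}\ell_J^{-k}\asymp
\begin{cases}t_J^{-\theta},&k>s,\\ J^{-s},&k=s.\end{cases}\tag{4.3}
$$

Choose the least $J$ with $t_J\ge t$. Since $t_1\le C$ and $t_{J+1}\le Ct_J$, we have $t_J\le Ct$ and $J\le C\log t$. This proves (a) and (c).

To obtain a single problem, put $\rho_J=(2J)^{-2}$. Since $\sum_J2\rho_J<2$, we can choose disjoint cubes $x_J+\rho_J[-1,1]^s$ in $[-1,1]^s$. Define

$$
w(x')=\sum_{J\ge1}\rho_J^{k+1}\,w_J\big((x'-x_J)/\rho_J\big).
$$

The terms have disjoint supports, and the derivatives of the $J$-th term up to order $k$ are bounded by $\rho_J$. Hence $\mathcal Q(w)\in\mathcal F_k$.

In the $J$-th term, the radii of the cells are multiplied by $\rho_J$, and their amplitudes and levels by $\rho_J^{k+1}$. This increases the threshold in Lemma 4.1 and multiplies the bound on the probability by $\rho_J^{k+1}$. So (4.3) holds for $\mathcal Q(w)$ and all $J$, with the extra factor $(2J)^{-2k-2}$. The same choice of $J$ completes the proof. □

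Below the smoothness $s$, the threshold can be infinite.

**Theorem 4.2.** *If $2\le k<s$, there is a problem in $\mathcal F_k$ with $\mathbb P(c^*=\infty)>0$. On this event, for every $c>0$, the conclusion of Lemma 2.1(b) holds at some regular minimizer in $X$.*

*Proof.* Fix an integer $L>3^k$, and put $N=L^s$ and $r=1/(3L)$. The cube $(-1,1)^s$ contains $N+1$ disjoint closed cubes $Q_0,\dots,Q_{N-1},Q_*$ of side $2r$.

Choose $W\in C_c^\infty((-1,1)^s)$ that equals $j/N$ on $Q_j$ and has $Q_*$ as a cell of radius $r$, amplitude one and level zero. Let $F_j$ be the homothety of ratio $r$ that maps $[-1,1]^s$ onto $Q_j$. Define

$$
w=\varepsilon\sum_{J\ge0}N^{-J}\sum_{j_1,\dots,j_J=0}^{N-1}W\circ(F_{j_1}\circ\dots\circ F_{j_J})^{-1},
$$

where the inner sum is $W$ for $J=0$.

For fixed $J$, the terms have disjoint supports. Their derivatives up to order $k$ are bounded by $C\varepsilon(r^{-k}/N)^J$, and $r^{-k}/N=3^kL^{k-s}<1$. So $w\in C^k$, and $\mathcal Q(w)\in\mathcal F_k$ for a small $\varepsilon\in(0,1]$.

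Consider the cube $F_{j_1}\circ\dots\circ F_{j_J}(Q_*)$. On it, the generations before $J$ are constant and those after $J$ vanish. It is thus a cell of radius $r^{J+1}$, amplitude $a=\varepsilon N^{-J}$ and level $\varepsilon\sum_{i=1}^Jj_iN^{-i}$. These levels are exactly $0,a,\dots,(N^J-1)a$. Lemma 4.1 gives

$$
\mathbb P\Big(c^*>\frac{r\,(rN^2)^J}{4\varepsilon^2}\Big)\ge C^{-1}\varepsilon\qquad\text{for all }J .
$$

Since $rN^2>1$, letting $J\to\infty$ yields $\mathbb P(c^*=\infty)\ge C^{-1}\varepsilon$. The last assertion follows from the definition of $c^*$. □

In view of (2.2), Theorems 3.1 and 4.1 determine the tails of all three quantities.

**Corollary 4.1.** *Let $Y$ be any one of $c^*$, $\kappa$ and $\beta$. For $t\ge2$,*

$$
\sup_{\mathcal F_k}\mathbb P(Y>t)\asymp t^{-\frac{k-s}{2k-1}}\quad\text{if }k>s,\qquad\qquad
\sup_{\mathcal P_d}\mathbb P(Y>t)\asymp t^{-1/2}.
$$

*If $k>s$, then $\mathbb E\,Y^\gamma$ is bounded on $\mathcal F_k$ for each $0<\gamma<\theta$, and there is a problem in $\mathcal F_k$ for which it is infinite for all $\gamma>\theta$.*

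For $k>s$, it follows that a penalty parameter of order $\delta^{-(2k-1)/(k-s)}$ gives the local ratio $1/2$ at all local minimizers in $X$ with probability at least $1-\delta$. As $\delta\to0$, no smaller order guarantees, for all problems in $\mathcal F_k$ and with this probability, even that Step 1 is locally well defined at all of them. For $k=s$, we have shown that the worst-case tail tends to zero and is at least a multiple of $(\log t)^{-s}$, but we have not determined its exact order.

## References

[1] S.M. Bates, Toward a precise smoothness hypothesis in Sard's theorem, *Proc. Amer. Math. Soc.*, **117** (1993), 279–283.

[2] D.P. Bertsekas, *Constrained Optimization and Lagrange Multiplier Methods*, Academic Press, 1982.

[3] J. Bolte, A. Hochart and E. Pauwels, Qualification conditions in semialgebraic programming, *SIAM J. Optim.*, **28** (2018), 1867–1891.

[4] D. Drusvyatskiy, A.D. Ioffe and A.S. Lewis, Generic minimizing behavior in semialgebraic optimization, *SIAM J. Optim.*, **26** (2016), 513–534.

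[5] J. Dunagan, D.A. Spielman and S.-H. Teng, Smoothed analysis of condition numbers and complexity implications for linear programming, *Math. Program.*, **126** (2011), 315–350.

[6] H. Federer, *Geometric Measure Theory*, Springer, 1969.

[7] D. Fernández and M.V. Solodov, Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition, *SIAM J. Optim.*, **22** (2012), 384–407.

[8] N.T.V. Hang and M.E. Sarabi, Local convergence analysis of augmented Lagrangian methods for piecewise linear-quadratic composite optimization problems, *SIAM J. Optim.*, **31** (2021), 2665–2694.

[9] M.R. Hestenes, Multiplier and gradient methods, *J. Optim. Theory Appl.*, **4** (1969), 303–320.

[10] M.J.D. Powell, A method for nonlinear constraints in minimization problems, in: *Optimization*, Academic Press, (1969), 283–298.

[11] R.T. Rockafellar, A dual approach to solving nonlinear programming problems by unconstrained optimization, *Math. Program.*, **5** (1973), 354–373.

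[12] A. Sard, The measure of the critical values of differentiable maps, *Bull. Amer. Math. Soc.*, **48** (1942), 883–890.

[13] J.E. Spingarn and R.T. Rockafellar, The generic nature of optimality conditions in nonlinear programming, *Math. Oper. Res.*, **4** (1979), 425–430.

[14] H. Whitney, A function not constant on a connected set of critical points, *Duke Math. J.*, **1** (1935), 514–517.

[15] Y. Yomdin, The geometry of critical and near-critical values of differentiable mappings, *Math. Ann.*, **264** (1983), 495–515.

[16] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Mathematics 1834, Springer, 2004.

[17] Y. Zhang, J. Zhang and J. Wu, Characterizing the rate of convergence of the augmented Lagrange method for nonlinear programming, *J. Comput. Math.*, (2026), doi:10.4208/jcm.2510-m2024-0216.
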